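\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Cycling and a Sharp Convergence Threshold for Merit Function Tests
in Hyperplane Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized quasi-Newton method of Ye, Li and Han for monotone variational
inequalities takes a unit step when a merit function drops by a factor $\gamma$,
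and a hyperplane projection step otherwise. We show that it is not globally
convergent. For every choice of parameters, the method with exact subproblem
solutions and BFGS updates cycles on an open set of strongly monotone affine
problems over a box in $\R^3$. We then determine how much can be recovered. For
unconstrained strongly monotone Lipschitz equations with condition number
$\kappa$, convergence holds for all problems and all bounded positive definite
model matrices if and only if $\gamma\kappa^2\le1$. With exact Jacobians, this
threshold is asymptotically sharp as $\kappa\to\infty$. Finally, take any fixed
test on a finite window of merit values that rejects sufficiently large trial
values. If it accepts even one tuple of positive values, then the method with
exact Hessians cycles on a smooth strongly convex function of two variables.
\end{abstract}

\section{Introduction}

Given a nonempty closed convex set $C\subseteq\R^n$ and a continuous map
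$F:\R^n\to\R^n$, the variational inequality problem VIP$(F,C)$ asks for a point
$x^*\in C$ with
\begin{equation}\label{vip}
\ip{F(x^*)}{x-x^*}\ge0\qquad\text{for all }x\in C .
\end{equation}

Newton-type methods for \eqref{vip} are usually globalized in one of two ways.
The first decreases a merit function, such as the regularized gap function
$f_\alpha$ \cite{Fu,TFI}. The second, developed by Solodov and Svaiter
\cite{SS99,SS00} for monotone problems, projects onto a separating hyperplane and
so decreases the distance to every solution. BFGS versions of the second approach
were given by Zhou and Li \cite{ZL} and by Abdi and Shakeri \cite{AS}.

Several methods combine the two ideas in order to use unit steps near a solution.
Xiao et al.\ \cite{XLWZ} compare the trial residual with the residual after the
last accepted Newton step. Themelis and Patrinos \cite{TP} also store a residual
from the last accepted step, and prove convergence for fixed point problems under
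a bound on the step lengths. In both methods the stored value can be arbitrarily
old. The inexact regularized quasi-Newton method (IRQN) of Ye, Li and Han
\cite{YLH} stores no such value. It accepts the trial point $z_k$ whenever
$f_\alpha(z_k)\le\gamma f_\alpha(x_k)$. The theorem in \cite[Section 4]{YLH}
asserts that the iterates converge for monotone $F$ and arbitrary positive
definite model matrices. Its proof infers $f_\alpha(x_k)\to0$ from infinitely
many acceptances. However, the projection steps in between can increase
$f_\alpha$, just as the unit steps can increase the distance to the solution.

In this paper we show that the assertion is false and determine how far it can be
repaired.
\begin{description}
\item[(i)] For all parameter values, IRQN with its BFGS update has a cycle of
length three on a strongly monotone affine problem over a box. The cycle survives
small changes of the affine map and of the starting point (Theorem~\ref{th:bfgs}).
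\item[(ii)] For strongly monotone Lipschitz equations with condition number
$\kappa$, convergence for all bounded positive definite model matrices holds
exactly when $\gamma\kappa^2\le1$. Exact Jacobians do not improve this threshold
asymptotically (Theorem~\ref{th:threshold}). With constraints and general model
matrices, no $\gamma$ is safe even for $\kappa=1$ (Proposition~\ref{pr:box}).
\item[(iii)] Among fixed tests that see finitely many consecutive merit values
and reject large trial values, every test that accepts some positive tuple can
cycle, even with exact Hessians of a strongly convex function
(Theorem~\ref{th:memory}). In contrast, comparison with the best value so far
works for monotone problems with a unique solution and bounded positive
semidefinite model matrices (Proposition~\ref{pr:record}).
\end{description}
The safeguard in Proposition~\ref{pr:record} is of a known type \cite{XLWZ,TP}.
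To our knowledge, the cycle, the threshold and the need for unbounded memory are
new.

Cyclic constructions have been used to defeat line search BFGS on nonconvex
functions \cite{Dai,Ma} and on nonsmooth convex functions \cite{Xie}. Bolte and
Pauwels \cite{BP} gave smooth convex examples, with many minimizers, on which
several other methods do not converge. From these works we take the general plan
of fixing an orbit first and fitting a problem to it. All our cycles occur on
smooth, strongly monotone problems.

Section 2 recalls the method. Section 3 constructs the BFGS cycle, Section 4
proves the threshold, and Section 5 treats tests with memory. Section 6 gives an
explicit instance, and Section 7 concludes.

\medskip\noindent Notations. We write $\|\cdot\|$ for the Euclidean and spectral
norms, $P_C$ for the projection onto $C$, $N_C$ for the normal cone, and $S$ for
the solution set of \eqref{vip}. The coordinate vectors are $e_i$. A matrix $B$,
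symmetric or not, is positive definite if $\ip{Bd}{d}>0$ for $d\ne0$, and
similarly for semidefinite. If $F$ is $L$-Lipschitz and strongly monotone with
modulus $\ell$, we say that it has condition number $\kappa=L/\ell$.

\section{Preliminaries}

For $\alpha>0$ and $x\in C$, the regularized gap function is
\begin{equation}\label{merit}
f_\alpha(x)=\max_{u\in C}\Big\{\ip{F(x)}{x-u}-\frac\alpha2\|x-u\|^2\Big\}.
\end{equation}
The maximum is attained at $H_\alpha(x)=P_C(x-F(x)/\alpha)$. The function
$f_\alpha$ is continuous, vanishes exactly on $S$, and satisfies
$f_\alpha(x)\ge\frac\alpha2\|x-H_\alpha(x)\|^2$ \cite{Fu}.

We state IRQN with exact subproblem solutions. This is the choice $\rho_k=0$ of
the inexactness parameter, which the theory of \cite{YLH} allows and its
experiments use.

\medskip\noindent\textbf{Algorithm 1 (IRQN).}
\begin{description}
\item[S0.] Choose $x_0\in C$, a matrix $B_0$, $\alpha>0$ and
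$\beta,\gamma,\eta,\lambda\in(0,1)$.
\item[S1.] Put $\mu_k=\alpha\|x_k-H_\alpha(x_k)\|$, and stop if $\mu_k=0$. Put
$\varphi_k(z)=F(x_k)+(B_k+\mu_kI)(z-x_k)$. Let $z_k$ solve VIP$(\varphi_k,C)$, and
put $d_k=z_k-x_k$.
\item[S2.] If $f_\alpha(z_k)\le\gamma f_\alpha(x_k)$, take the \emph{unit step}
$x_{k+1}=z_k$ and go to S5.
\item[S3.] Put $y_k=z_k$ and $v_k=F(z_k)-\varphi_k(z_k)$. If
\begin{equation}\label{prox}
\|v_k+\mu_kd_k\|\le\eta\mu_k\|d_k\|,
\end{equation}
go to S4. Otherwise redefine $y_k=x_k+\beta^md_k$ and $v_k=F(y_k)$, where
$m\ge0$ is the least integer with
\begin{equation}\label{ls}
-\ip{F(x_k+\beta^md_k)}{d_k}\ge\lambda\nu_k\|d_k\|^2 .
\end{equation}
\item[S4.] Take the \emph{projection step}
$x_{k+1}=P_C\big(x_k-\ip{v_k}{x_k-y_k}\,v_k/\|v_k\|^2\big)$.
\item[S5.] Choose $B_{k+1}$, increase $k$ and return to S1.
\end{description}

We take $\nu_k=\mu_k$, following \cite{SS00}. The search is printed in \cite{YLH}
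with $\nu_k=1$, in which case it need not terminate. All our counterexamples are
valid for both choices.

In S5, \cite{YLH} uses the cautious BFGS rule of Li and Fukushima \cite{LF}, with
constants $h,r>0$. With $s_k=x_{k+1}-x_k$ and $p_k=F(x_{k+1})-F(x_k)$, it sets
\begin{equation}\label{bfgs}
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{\ip{B_ks_k}{s_k}}
+\frac{p_kp_k^\top}{\ip{p_k}{s_k}}
\quad\text{if }\ \ip{p_k}{s_k}\ge h\mu_k^r\|s_k\|^2,
\end{equation}
and $B_{k+1}=B_k$ otherwise. This rule preserves symmetry and positive
definiteness.

Statements about convergence below refer to runs that do not stop. The first
lemma is the argument of Solodov and Svaiter, in the form that we need.

\begin{lemma}\label{le:fejer}
Let $F$ be monotone on $C$, let $S\ne\emptyset$, and let every $B_k$ be positive
semidefinite. Then Algorithm 1 is well defined, and the following hold whatever
test is used in S2.
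\begin{description}
\item[(i)] A projection step does not increase the distance to any point of $S$.
\item[(ii)] Suppose that, from some index on, no step increases the distance to
any point of $S$. If $\{B_k\}$ is bounded and there are infinitely many
projection steps, then $\{x_k\}$ converges to a point of $S$.
\end{description}
\end{lemma}

\begin{proof}
The subproblem is strongly monotone, so $z_k$ exists and is unique. We have
$d_k\ne0$ because $x_k\notin S$. Testing the subproblem with $x_k$ gives
\begin{equation}\label{descent}
-\ip{F(x_k)}{d_k}\ge\ip{(B_k+\mu_kI)d_k}{d_k}\ge\mu_k\|d_k\|^2 ,
\end{equation}
so the search terminates. Put $\Delta_k=\ip{v_k}{x_k-y_k}/\|v_k\|$. In the two
cases of S3 we have, respectively,
\begin{equation}\label{delta}
\Delta_k\ge\frac{1-\eta}{1+\eta}\|d_k\|,\qquad
\Delta_k\ge\frac{\beta^m\lambda\mu_k\|d_k\|^2}{\|F(y_k)\|}.
\end{equation}
In both cases $v_k\in F(y_k)+N_C(y_k)$, so $\ip{v_k}{y_k-x^*}\ge0$ for $x^*\in S$.
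Hence $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Delta_k^2$, which proves (i).

In (ii), $\{x_k\}$ is bounded and $\Delta_k\to0$ along the projection steps. Take
a subsequence of these steps with $x_k\to\bar x$, and suppose $\bar x\notin S$.
Then $\mu_k\to\bar\mu>0$, and $d_k$ is bounded by \eqref{descent}. We may assume
that $B_k$ converges and that $d_k\to\bar d$. Passing to the limit in the
subproblem shows that $\bar d\ne0$. By \eqref{descent} and continuity, one fixed
$m$ satisfies \eqref{ls} for all large $k$ in the subsequence. Now \eqref{delta}
contradicts $\Delta_k\to0$. So $\bar x\in S$. Since $\|x_k-\bar x\|$ is eventually
nonincreasing, $x_k\to\bar x$.
\end{proof}

The second lemma is a standard fact about secant equations.

\begin{lemma}\label{le:matrix}
If $0<\ell<L$ and $\ip{g+\ell d}{g+Ld}<0$, then $Jd=-g$ for some symmetric matrix
$J$ with spectrum in $(\ell,L)$. For finitely many pairs with $\ip gd<0$, the
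hypothesis holds if $\ell$ is chosen small and then $L$ large.
\end{lemma}

\begin{proof}
The hypothesis says that $u=-g-\frac{L+\ell}2d$ satisfies
$\|u\|<\frac{L-\ell}2\|d\|$. A suitable multiple $R$ of a reflection (or of $I$)
has $Rd=u$ and $\|R\|=\|u\|/\|d\|$. Take $J=\frac{L+\ell}2I+R$. For the last
claim, the coefficient of $L$ is $\ip{g+\ell d}{d}$, which is negative for small
$\ell$.
\end{proof}

\section{A Cycle of the Quasi-Newton Method}

In this section we build a problem on which the BFGS matrices stay close to
matrices of rank one and every trial point is a vertex. Let
$N>\max\{12,\,2+8/\gamma\}$, and put
\[
C=[0,9]\times[0,1]\times[0,2],\quad
M=\begin{bmatrix}4N+1&3N-3&-N^2-1\\0&N&1\\N^2-1&3&1\end{bmatrix},\quad
q=\begin{bmatrix}2N^2+1\\-2\\-3\end{bmatrix}.
\]
We use the four points
\[
a=(1,0,1),\qquad b=(0,1,0),\qquad c=(0,0,0),\qquad w=(0,0,2).
\]

\begin{theorem}\label{th:bfgs}
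Fix $\alpha,h,r>0$, $\beta,\gamma,\eta,\lambda\in(0,1)$ and a symmetric positive
definite matrix $B_0$. For all sufficiently large $\sigma$, the map
$F(x)=\sigma(Mx+q)$ is strongly monotone, and Algorithm 1 with the update
\eqref{bfgs} and $x_0=a$ generates
\[
a,\ b,\ c,\ a,\ b,\ c,\ \dots
\]
No update is skipped, and the matrices $B_k$ are positive definite and bounded.
For all data near $(M,q)$ and all $x_0\in C$ near $a$, the sequence
$x_1,x_2,\dots$ still has period three.
\end{theorem}

\begin{proof}
We divide the proof into four steps.

\textbf{Step 1. The data.} In the symmetric part of $M$, the $(3,3)$ entry is $1$.
Its Schur complement is
\[
\begin{bmatrix}4N&(3N+1)/2\\(3N+1)/2&N-4\end{bmatrix},
\]
with determinant $(7N^2-70N-1)/4>0$. So $F$ is strongly monotone. Put
$G(x)=Mx+q$ and $g(x)=\max_{u\in C}\ip{G(x)}{x-u}$. Then
\begin{align*}
G(a)&=(N^2+4N+1,\,-1,\,N^2-3), & g(a)&=2N^2+4N-1,\\
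G(b)&=(2N^2+3N-2,\,N-2,\,0), & g(b)&=N-2,\\
G(c)&=(2N^2+1,\,-2,\,-3), & g(c)&=8,\\
G(w)&=(-1,\,0,\,-1), & g(w)&=9 .
\end{align*}
Since $C$ is bounded,
\begin{equation}\label{scale}
0\le\sigma g(x)-f_\alpha(x)\le\tfrac\alpha2(\diam C)^2,\qquad
\mu_k\le\alpha\diam C .
\end{equation}
By the choice of $N$, for large $\sigma$ we have
\begin{equation}\label{decisions}
f_\alpha(b)<\gamma f_\alpha(a),\qquad f_\alpha(c)<\gamma f_\alpha(b),\qquad
f_\alpha(w)>f_\alpha(c).
\end{equation}

\textbf{Step 2. The matrices along the cycle.} Let $s_0=b-a$, $s_1=c-b$ and
$s_2=a-c$, extended with period three. Put $u_k=Ms_k$ and
$t_k=\ip{u_k}{s_{k+1}}/\ip{u_k}{s_k}$. Then
\begin{align*}
u_0&=(N^2-N-3,\,N-1,\,3-N^2), & \ip{u_0}{s_0}&=2N-1, & t_0&=-\tfrac{N-1}{2N-1},\\
u_1&=-(3N-3,\,N,\,3), & \ip{u_1}{s_1}&=N, & t_1&=-3,\\
u_2&=(4N-N^2,\,1,\,N^2), & \ip{u_2}{s_2}&=4N, & t_2&=-\tfrac{4N-1}{4N}.
\end{align*}
Since $4N^2-11N+3>0$, we have
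\begin{equation}\label{mult}
|t_0t_1t_2|=\frac{3(N-1)(4N-1)}{4N(2N-1)}>1 .
\end{equation}
Along the cycle $p_k=\sigma u_k$, so the condition in \eqref{bfgs} holds for
large $\sigma$. The resulting matrices are
\[
B_{k+1}=E_k+\sigma\frac{u_ku_k^\top}{\ip{u_k}{s_k}},\qquad
E_k=B_k-\frac{B_ks_ks_k^\top B_k}{\ip{B_ks_k}{s_k}} .
\]
We claim that $E_k$ is bounded uniformly in $k$ and $\sigma$. For $k\ge1$ put
\[
\Pi_k=I-\frac{s_ku_{k-1}^\top}{\ip{u_{k-1}}{s_k}},\qquad Q_k=\Pi_1\cdots\Pi_k,
\qquad Q_0=I .
\]
The vector $\Pi_kv$ differs from $v$ by a multiple of $s_k$ and is orthogonal to
$u_{k-1}$. Therefore
\[
0\le\ip{E_kv}{v}=\min_{\tau\in\R}\ip{B_k(v+\tau s_k)}{v+\tau s_k}
\le\ip{B_k\Pi_kv}{\Pi_kv}=\ip{E_{k-1}\Pi_kv}{\Pi_kv}.
\]
By induction,
\begin{equation}\label{Ebound}
\|E_k\|\le\|B_0\|\,\|Q_k\|^2 .
\end{equation}
Put $n_k=s_{k+1}-t_ks_k$. From $\Pi_ks_k=0$ and $s_{k+1}=-s_k-s_{k-1}$ we get
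\[
\Pi_kn_k=\Pi_ks_{k+1}=-\Pi_ks_{k-1}=n_{k-1}/t_{k-1}.
\]
Thus $Q_js_{j+1}=n_0/(t_0\cdots t_{j-1})$ for $j\ge1$. Summing the differences
$Q_{j+1}-Q_j$ gives
\begin{equation}\label{series}
Q_k=\Pi_1-n_0\sum_{j=1}^{k-1}\frac{u_j^\top}{t_0\cdots t_j\,\ip{u_j}{s_j}} .
\end{equation}
The terms do not depend on $\sigma$, and they decay geometrically by
\eqref{mult}. This proves the claim.

\textbf{Step 3. The algorithm follows the cycle.} Suppose that it has done so up
to $x_k$. By Step 2 and \eqref{scale}, for $k\ge1$,
\begin{equation}\label{model}
\frac{\varphi_k(z)}{\sigma}=G(x_k)
+\frac{\ip{u_{k-1}}{z-x_k}}{\ip{u_{k-1}}{s_{k-1}}}\,u_{k-1}+O(1/\sigma),
\end{equation}
uniformly in $k$ and $z\in C$. For $k=0$ the middle term is absent. A vertex
solves the subproblem if $\varphi_k$ is positive there in the coordinates at
their lower bounds and negative in the others. Omitting the $O(1/\sigma)$ term,
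we find
\[
\begin{array}{llll}
x_0=a: & \varphi_0(b)/\sigma: & G(a), & \text{signs }(+,-,+),\\[3pt]
x_k=a,\ k\ge3: & \varphi_k(b)/\sigma: &
\big(2N^2+2-\frac N4,\ -2+\frac1{4N},\ \frac N4-3\big), & \text{signs }(+,-,+),\\[3pt]
x_k=b: & \varphi_k(c)/\sigma: &
\big(N\,G(b)+(N-1)\,G(a)\big)/(2N-1), & \text{signs }(+,+,+),\\[3pt]
x_k=c: & \varphi_k(w)/\sigma: &
\big(2N^2+19-\frac{18}N,\ 4,\ \frac{18}N-3\big), & \text{signs }(+,+,-).
\end{array}
\]
So for $\sigma$ large, independently of $k$, the trial points at $a,b,c$ are
$b,c,w$. By \eqref{decisions}, the first two are accepted and the third is
rejected.

At $x_k=c$, the second coordinate of $F(w)-\varphi_k(w)$ is $-4\sigma+O(1)$, so
\eqref{prox} fails. Since $-\ip{F(w)}{w-c}=2\sigma$, the search \eqref{ls} stops
at $m=0$. Hence $y_k=w$, $v_k=\sigma(-1,0,-1)$, and
\[
x_{k+1}=P_C\Big(c-\frac{2\sigma}{2\sigma^2}\,v_k\Big)=(1,0,1)=a .
\]
This completes the induction.

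\textbf{Step 4. Perturbations.} For a nearby affine map $G'$, keep $b,c,w$ and
replace $a$ by
\[
a'=P_C\big(c-\ip{G'(w)}{c-w}\,G'(w)/\|G'(w)\|^2\big).
\]
This point depends continuously on the data. The inequalities between the values
of $g$, the inequality \eqref{mult} and the signs in Step 3 are strict, so they
persist. Starting from a nearby $x_0\ne a'$ changes only $s_0$ and $u_0$. This
slightly changes $\Pi_1$ and the first two models, while \eqref{series} with
shifted indices bounds $\Pi_2\cdots\Pi_k$. The same induction gives
$x_0,b,c,a',b,c,a',\dots$
\end{proof}

\begin{remark}\label{re:hyp}
With $\rho_k=0$, the theorem in \cite[Section 4]{YLH} assumes that $F$ is
continuous, monotone and Lipschitz near the solution, that each $B_k$ is positive
definite, and that
\begin{equation}\label{hyp}
C_1\ge\mu_k\ge C_2\|x_k-P_C(x_k-F(x_k))\|
\end{equation}
with $C_1,C_2>0$. Condition \eqref{hyp} is automatic on a periodic orbit outside
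$S$, so all these assumptions hold in Theorem~\ref{th:bfgs}. The parameter list in
\cite{YLH} also contains $\mu_k\downarrow0$. For the rule in S1, which is the one
defined and used there, this presupposes that the residuals tend to zero. Our
proof uses only that $\{\mu_k\}$ is positive and bounded, so it also covers any
prescribed sequence $\mu_k\downarrow0$. Remark~\ref{re:line} shows that
convergence can fail even if \eqref{hyp} and $\mu_k\downarrow0$ both hold.
\end{remark}

\section{The Threshold for Global Convergence}

We now ask for which condition numbers the test in S2 is safe. Until
Proposition~\ref{pr:box} we take $C=\R^n$, so that
\[
f_\alpha(x)=\frac{\|F(x)\|^2}{2\alpha},\qquad \mu_k=\|F(x_k)\|,\qquad
(B_k+\mu_kI)d_k=-F(x_k).
\]
Let $A=\diag(1,K)$ with $K>1$, and put $\|x\|_A=\ip{Ax}{x}^{1/2}$. We need a
definition and two lemmas.

\begin{definition}
A \emph{pattern} is a periodic sequence of pairs $(\bar x_k,\bar z_k)$ in $\R^2$,
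with the $\bar x_k$ distinct within a period, such that
$\bar d_k=\bar z_k-\bar x_k$ satisfies $\ip{A\bar x_k}{\bar d_k}<0$ and each step
has one of two types.
\begin{description}
\item[(U)] $\bar x_{k+1}=\bar z_k$.
\item[(P)] For some integer $m\ge0$, the number
$\ip{A(\bar x_k+\beta^j\bar d_k)}{\bar d_k}$ is positive for $0\le j<m$ and
negative for $j=m$. The point $\bar x_{k+1}$ is the projection of $\bar x_k$ onto
the line through $\bar y_k=\bar x_k+\beta^m\bar d_k$ with normal $A\bar y_k$.
\end{description}
\end{definition}

By Lemma~\ref{le:matrix}, every pattern admits numbers $0<\ell<1$ and $L>K$ with
\begin{equation}\label{spec}
\ip{A\bar x_k+\ell\bar d_k}{A\bar x_k+L\bar d_k}<0\qquad\text{for all }k .
\end{equation}

\begin{lemma}\label{le:real}
Let a pattern and $0<\ell<1$, $L>K$ satisfy \eqref{spec}. For all large $\sigma$,
the pattern can be realized in each of the following ways:
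\begin{description}
\item[(a)] $F(x)=\sigma Ax$, with a periodic sequence of symmetric positive
definite matrices $B_k$;
\item[(b)] $F=\nabla\Phi$ and $B_k=\nabla^2\Phi(x_k)$, where
$\Phi\in C^\infty(\R^2)$ and
$\sigma\ell I\preceq\nabla^2\Phi\preceq\sigma LI$ on $\R^2$.
\end{description}
This means that at $x_k=\bar x_k/\sigma$, step S1 gives $z_k=\bar z_k/\sigma$ with
$F(x_k)=A\bar x_k$ and $F(z_k)=A\bar z_k$, and that for steps of type (P), S3 and
S4 give $\bar x_{k+1}/\sigma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:matrix}, choose a periodic sequence of symmetric $J_k$ with
spectrum in $(\ell,L)$ and $J_k\bar d_k=-A\bar x_k$. For large $\sigma$, the
matrix $\hat J_k=J_k-\|A\bar x_k\|I/\sigma$ also has spectrum in $(\ell,L)$.

For (a), take $B_k=\sigma\hat J_k$. Then $B_k+\mu_kI=\sigma J_k$, so
$d_k=\bar d_k/\sigma$. Consider a step of type (P). The left side of \eqref{ls}
is negative for exponents $j<m$. For $j=m$ it is a positive constant times
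$\sigma^{-1}$, while the right side is $O(\sigma^{-2})$. So the search returns
$m$. Since $\varphi_k(z_k)=0$, both cases of S3 give the same hyperplane when
$m=0$. When $m\ge1$, \eqref{prox} fails, because it would imply
$\ip{F(z_k)}{d_k}<0$. This proves (a).

For (b), let $\delta>0$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$
near $0$, vanishes on $[\delta,\infty)$, and satisfies
$|t\chi'(t)|+|t^2\chi''(t)|\le\delta$. A slowly varying cutoff in the variable
$\log t$ has these properties. Summing over one period, put
\[
\Psi(x)=\tfrac12\ip{Ax}{x}
+\tfrac12\sum_k\chi(\|x-\bar x_k\|)\ip{(\hat J_k-A)(x-\bar x_k)}{x-\bar x_k}.
\]
For small $\delta$ the balls of radius $\delta$ about the $\bar x_k$ are disjoint.
On the $k$th ball, $\nabla^2\Psi=(1-\chi)A+\chi\hat J_k+O(\delta)$. Hence
$\ell I\preceq\nabla^2\Psi\preceq LI$ for small $\delta$. Also
$\nabla^2\Psi(\bar x_k)=\hat J_k$, and $\nabla\Psi(x)=Ax$ at the centers and
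outside the balls. For small $\delta$, each of the finitely many trial and search
points of the pattern is a center or lies outside the balls. So
$\Phi(x)=\Psi(\sigma x)/\sigma$ gives the algorithm the same values and matrices
as in (a).
\end{proof}

\begin{lemma}\label{le:steer}
Let $x,x'\in\R^2$ and $v=x-x'$ satisfy
\begin{equation}\label{steer}
0<\sqrt K\,\ip{v}{x'}<(1-\beta)\|v\|\|x\| .
\end{equation}
Then there is $y\ne x$ with $\|y\|\le\sqrt K\ip v{x'}/\|v\|$ such that, for every
$m\ge0$, the trial point $z=x+\beta^{-m}(y-x)$ satisfies $\ip{Ax}{z-x}<0$ and
gives a step of type (P) from $x$ to $x'$.
\end{lemma}

\begin{proof}
Let $y=tA^{-1}v$ with $t=\ip v{x'}/\ip v{A^{-1}v}>0$. Then $\ip vy=\ip v{x'}$, so
$x'$ is the projection of $x$ onto the line through $y$ with normal $Ay=tv$.
Moreover,
\[
\ip{Ax}{y-x}<\ip{Ay}{y-x}=-t\|v\|^2<0,\qquad
\|y\|\le\|y\|_A\le\frac{\sqrt K\ip v{x'}}{\|v\|}<(1-\beta)\|x\|_A .
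\]
In particular $\|y-x\|_A>\beta\|x\|_A$. The earlier search points have the form
$y+\tau(y-x)$ with $\tau\ge1/\beta-1$, and
\[
\ip{A(y+\tau(y-x))}{y-x}\ge\|y-x\|_A\big(\tau\|y-x\|_A-\|y\|_A\big)>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:threshold}
Consider Algorithm 1 with $C=\R^n$ and any admissible parameters, and let
$\kappa\ge1$.
\begin{description}
\item[(i)] If $\gamma\kappa^2\le1$, the iterates converge to the solution for
every strongly monotone Lipschitz map with condition number $\kappa$, every
starting point and every bounded sequence of positive semidefinite matrices $B_k$.
\item[(ii)] If $\gamma\kappa^2>1$, the algorithm cycles on
$F(x)=\sigma\diag(1,\kappa)x$ for some $\sigma>0$, some starting point and some
periodic sequence of symmetric positive definite matrices $B_k$.
\item[(iii)] For each $\varepsilon>0$ there is
$\kappa_0=\kappa_0(\varepsilon,\beta)$ with the following property. If
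$\kappa\ge\kappa_0$ and $\gamma\kappa^2\ge1+\varepsilon$, the algorithm with
$B_k=\nabla F(x_k)$ has a cycle for some $F=\nabla\Phi$ with condition number
$\kappa$, where $\Phi\in C^\infty(\R^2)$ is strongly convex.
\end{description}
\end{theorem}

\begin{proof}
\textbf{Step 1. Proof of (i).} Let $\ell$ be the modulus and $\kappa\ell$ the
Lipschitz constant. A unit step satisfies
\[
\ell\|z_k-x^*\|\le\|F(z_k)\|\le\sqrt\gamma\,\|F(x_k)\|
\le\sqrt\gamma\,\kappa\ell\|x_k-x^*\|\le\ell\|x_k-x^*\| .
\]
So no step increases the distance to $x^*$. If there are infinitely many
projection steps, Lemma~\ref{le:fejer} applies. Otherwise $F(x_k)\to0$, and again
$x_k\to x^*$.

\textbf{Step 2. Turning by projection steps.} Fix $m$ with
$\Lambda=\beta^{-m}>2$, and an integer $N\ge2$. Let $p\ne0$ lie in the closed
first quadrant and make an angle $\vartheta\in(0,\pi/2]$ with $e_2$. Let $R$ be
the counterclockwise rotation by $\vartheta/N$. For $0<\theta<\cos(\vartheta/N)$
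consider the points
\[
p,\ \theta Rp,\ \dots,\ (\theta R)^Np=\theta^N\|p\|e_2 .
\]
Consecutive points $x,x'$ satisfy
$\ip{x-x'}{x'}=\theta(\cos(\vartheta/N)-\theta)\|x\|^2$. As
$\theta\uparrow\cos(\vartheta/N)$, this tends to $0$ from above, while $\|x-x'\|$
stays away from $0$. Lemma~\ref{le:steer} therefore gives steps of type (P) with
$y\to0$ and $z-x\to-\Lambda x$. For $\theta$ close to its limit we have
$\|Az\|>\|Ax\|$, so S2 rejects all these trial points. The total factor
$\theta^N$ tends to a number that is at least $\cos^N(\pi/(2N))$, and this bound
tends to $1$ as $N\to\infty$.

\textbf{Step 3. Proof of (ii).} Take $K=\kappa$ and $p=e_1$. By Step 2 we reach a
point $\zeta e_2$ with $\gamma K^2\zeta^2>1$. Close the pattern with a step of
type (U) to $e_1$. This is allowed because
$\ip{A\zeta e_2}{e_1-\zeta e_2}=-K\zeta^2<0$. It is accepted by S2 because
$\|Ae_1\|^2=1<\gamma\|A\zeta e_2\|^2$. Now apply Lemma~\ref{le:real}(a).

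\textbf{Step 4. Proof of (iii).} Here we must verify \eqref{spec} with $L/\ell$
close to $K$, which requires a different first step. Put
\[
\varrho=(1+\varepsilon)^{-1/8},\qquad \omega=1-\varrho,\qquad
K=\varrho^2\kappa,\qquad \ell=\varrho,\qquad L=K/\varrho ,
\]
so that $L/\ell=\kappa$. Let $\bar x_0=e_1$ and $\bar z_0=(\omega,-1/K)$. Then
$A\bar z_0=(\omega,-1)$ is longer than $A\bar x_0$, so S2 rejects. For large $K$
we have $\ip{A\bar z_0}{\bar d_0}=1/K-\omega\varrho<0$. So this is a step of type
(P) with $m=0$, and it leads to
\[
\bar x_1=(1-\tau\omega,\ \tau),\qquad
\tau=\frac{\omega\varrho-1/K}{1+\omega^2}\in(0,1).
\]
Note that $\|\bar x_1\|>\varrho$ and that $\tau$ has a positive limit as
$K\to\infty$. Fix $N$ with $\cos^N(\pi/(2N))>\varrho$, and apply Step 2 with
$p=\bar x_1$. For $\theta$ near its limit, the points $(\xi_1,\xi_2)$ obtained are
bounded uniformly in $K$ and have $\xi_2\ge\varrho\tau$. The last one is
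$\zeta e_2$ with $\zeta\ge\varrho^2$. The closing step to $e_1$ is accepted, since
$\gamma K^2\zeta^2\ge\gamma\kappa^2\varrho^8\ge1$.

It remains to evaluate the left side of \eqref{spec}. For the first step it is
$(1-\varrho^2)(1-K)+1/K$. For a turning step, its limit as
$\theta\uparrow\cos(\vartheta/N)$ is
\[
(1-\ell\Lambda)(1-L\Lambda)\xi_1^2+(K-\ell\Lambda)(K-L\Lambda)\xi_2^2
=-(\Lambda/\varrho-1)K^2\xi_2^2+O(K).
\]
For the closing step it is
\[
\ell L+(K-\ell)(K-L)\zeta^2=-(1/\varrho-1)K^2\zeta^2+O(K).
\]
All three are negative once $K$ exceeds a bound depending only on $\varepsilon$
and $\beta$. Fix such a $K$, take $\theta$ close enough to its limit, and apply
Lemma~\ref{le:real}(b).
\end{proof}

The next result shows that part (i) does not extend to constrained problems.

\begin{proposition}\label{pr:box}
Fix any admissible parameters, and let $C=[-1,1]\times[-T,T]$ with $T=10/\gamma$.
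For large $\sigma$, Algorithm 1 has a cycle on $F(x)=\sigma x$ with a periodic
sequence of symmetric positive definite matrices $B_k$.
\end{proposition}

\begin{proof}
Let $x_0=(1,0)$, $z_0=(\frac25,\frac15)$, $x_1=(\frac35,-\frac15)$ and
$z_1=-x_0$. Put $x_{k+2}=-x_k$ and $z_{k+2}=-z_k$. Since $\ip{x_k}{d_k}<0$,
Lemma~\ref{le:matrix} gives symmetric positive definite $J_k$ with
$J_kd_k=-x_k$. The bounds \eqref{scale} hold with
$g(\xi_1,\xi_2)=\xi_1^2+\xi_2^2+|\xi_1|+T|\xi_2|$. So $B_k=\sigma J_k-\mu_kI$ is
positive definite for large $\sigma$, and $\varphi_k(z_k)=0$. We have $g(x_0)=2$,
while $g(z_0)$ and $g(x_1)$ exceed $2/\gamma$. Hence $z_0$ is rejected and $z_1$
is accepted. Finally $-\ip{F(z_0)}{d_0}=\sigma/5$, so both cases of S3 give
$y_0=z_0$ and $v_0=\sigma z_0$. Then S4 returns $x_0-z_0=x_1$. The other two steps
follow by symmetry.
\end{proof}

\section{Tests with Memory and Local Convergence}

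One might hope to repair S2 by asking for a superlinear decrease, or by comparing
with several earlier iterates. To cover all such rules, fix an integer $W\ge1$
and an arbitrary set $\mathcal T\subseteq[0,\infty)^{W+1}$. With $x_j=x_0$ for
$j<0$, replace the test in S2 by
\begin{equation}\label{window}
\big(f_\alpha(x_{k-W+1}),\dots,f_\alpha(x_k),f_\alpha(z_k)\big)\in\mathcal T .
\end{equation}
We need only the following assumption, which allows nonmonotone tests.

\begin{assumption}\label{as:T}
For each $(t_1,\dots,t_W)$, the set of $t$ with
$(t_1,\dots,t_W,t)\in\mathcal T$ is bounded.
\end{assumption}

\begin{theorem}\label{th:memory}
Let Assumption~\ref{as:T} hold, and suppose that $\mathcal T$ contains a vector
whose entries are all positive. Fix any admissible parameters. Then there is a
strongly convex $\Phi\in C^\infty(\R^2)$ with bounded Hessian such that
Algorithm 1, with the test \eqref{window}, $C=\R^2$, $F=\nabla\Phi$ and
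$B_k=\nabla^2\Phi(x_k)$, has a cycle of length $2W+2$.
\end{theorem}

\begin{proof}
Let $(t_1,\dots,t_W,t_0)\in\mathcal T$ have positive entries. Put
$r_i=\sqrt{2\alpha t_i}$, $\bar r=\max_ir_i$ and $\delta=\frac12\min_ir_i$. For
$0<\xi\le\delta$ and $0\le i\le W$ define
\[
X_i(\xi)=\Big(\xi,\ \frac{(-1)^i}{K}\sqrt{r_i^2-\xi^2}\Big),\qquad
\text{so that }\|AX_i(\xi)\|=r_i .
\]
Take $K>1$ so large that $2\bar r^2/K^2<\delta^2/(4W)$ and
$\bar r^2/K<\delta^2/2$. Put $\xi_0=\delta$ and $\bar x_0=X_0(\xi_0)$.

Let $1\le i\le W$, and suppose that $\bar x_{i-1}=X_{i-1}(\xi_{i-1})$ has been
chosen with $\xi_{i-1}\ge\delta-(i-1)\delta/(2W)$. On the interval
$[\xi_{i-1}-\delta/(2W),\,\xi_{i-1}]$ consider
\[
\psi(\xi)=\ip{\bar x_{i-1}-X_i(\xi)}{X_i(\xi)} .
\]
The second coordinates of $\bar x_{i-1}$ and $X_i(\xi)$ have opposite signs. So
$\psi$ is negative at the right endpoint, and $\|\bar x_{i-1}-X_i(\xi)\|$ is
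bounded away from zero. At the left endpoint,
$\psi\ge\delta^2/(4W)-2\bar r^2/K^2>0$. Hence there is an interior point $\xi_i$
at which $\psi$ is positive and small enough for \eqref{steer}.
Lemma~\ref{le:steer} gives a step of type (P) from $\bar x_{i-1}$ to
$\bar x_i=X_i(\xi_i)$, with an exponent $m$ that is still free.

From $\bar x_W$ take a step of type (U) to $-\bar x_0$. This is allowed because
\[
\ip{A\bar x_W}{-\bar x_0-\bar x_W}\le-\xi_W\delta+\bar r^2/K<0 .
\]
Repeat these $W+1$ steps with all signs reversed. The first coordinates
$\pm\xi_i$ are distinct, so we obtain a pattern of period $2W+2$.

In a realization of this pattern, the merit values of the iterates are
$t_0,t_1,\dots,t_W$, repeated periodically. At each step of type (U) the test
sees $(t_1,\dots,t_W,t_0)$ and accepts. Only finitely many windows occur at the
steps of type (P), including the initial ones, and they do not depend on $m$. The
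trial values at these steps tend to infinity with $m$. By Assumption~\ref{as:T},
they are all rejected for large $m$. Fix such an $m$ and apply
Lemma~\ref{le:real}(b).
\end{proof}

\begin{remark}
If $\mathcal T$ contains no positive vector, a unit step is accepted only when it
lands on a solution. The method is then a pure projection method, and
Lemma~\ref{le:fejer} applies. So this hypothesis of Theorem~\ref{th:memory} cannot
be weakened. Also, the merit values in the proof do not depend on $\sigma$, while
$\|d_k\|=O(1/\sigma)$. The cycle therefore remains if one adds the requirement
that $\|d_k\|$ be at most some positive function of the values in \eqref{window}.
\end{remark}

In contrast, one stored number of unbounded age is enough when the solution is
unique. Consider the test
\begin{equation}\label{record}
f_\alpha(z_k)\le\gamma\min_{0\le j\le k}f_\alpha(x_j),
\end{equation}
which follows the idea of the safeguards in \cite{XLWZ,TP}.

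\begin{proposition}\label{pr:record}
Let $F$ be monotone on $\R^n$, and let $S$ be nonempty and bounded. Suppose that
either the $B_k$ are positive semidefinite and bounded, or $F$ is $C^1$ and
$B_k=\nabla F(x_k)$. Then Algorithm 1 with the test \eqref{record} satisfies
$\dist(x_k,S)\to0$. In the second case, suppose also that $S=\{x^*\}$, that
$\nabla F(x^*)$ is positive definite and that $\nabla F$ is Lipschitz near $x^*$.
Then all steps are eventually unit steps, and $x_k\to x^*$ Q-quadratically.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that $w_j\in C$ and $f_\alpha(w_j)\to0$ imply
$\dist(w_j,S)\to0$. Otherwise we may assume $\dist(w_j,S)\ge\delta>0$ and
$f_\alpha(w_j)\le1$. Fix $x^*\in S$, and choose $t_j\in(0,1]$ such that
$w_j'=x^*+t_j(w_j-x^*)$ has distance $\delta$ from $S$. The sequence $\{w_j'\}$ is
bounded. For $u\in C$, use monotonicity and then test \eqref{merit} with the point
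$w_j+t_j\sqrt{f_\alpha(w_j)}\,(u-w_j)$. This gives
\[
\ip{F(u)}{w_j'-u}\le t_j\ip{F(w_j)}{w_j-u}
\le\sqrt{f_\alpha(w_j)}\Big(1+\frac\alpha2t_j^2\|w_j-u\|^2\Big)\to0 .
\]
So a cluster point $w'$ of $\{w_j'\}$ satisfies $\ip{F(u)}{u-w'}\ge0$ for all
$u\in C$. By Minty's lemma $w'\in S$, a contradiction.

\textbf{Step 2.} If there are infinitely many unit steps, the merit values at
their endpoints tend to zero by \eqref{record}. Step 1 and
Lemma~\ref{le:fejer}(i) give $\dist(x_k,S)\to0$. If there are finitely many, then
$\{x_k\}$ and $\{B_k\}$ are bounded, and Lemma~\ref{le:fejer}(ii) applies.

\textbf{Step 3.} Under the additional assumptions, there is $\ell\in(0,\alpha]$
such that $\ip{B_kd}{d}\ge\ell\|d\|^2$ for all $d$ and all large $k$. Testing
\eqref{merit} with $x_k+(\ell/\alpha)d_k$ and using \eqref{descent} gives
$\ell^2\|d_k\|^2\le2\alpha f_\alpha(x_k)$. Also $\mu_k^2\le2\alpha f_\alpha(x_k)$.
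Since $\ip{\varphi_k(z_k)}{z_k-u}\le0$ for $u\in C$,
\[
f_\alpha(z_k)\le\frac{\|F(z_k)-\varphi_k(z_k)\|^2}{2\alpha}
=O\big((\mu_k\|d_k\|+\|d_k\|^2)^2\big)=O\big(f_\alpha(x_k)^2\big).
\]
As $0<f_\alpha(x_k)\to0$, the minimum in \eqref{record} is attained at $j=k$ for
infinitely many $k$. At a large such $k$ the step is accepted and gives a new
minimum. By induction all later steps are accepted. Finally,
\[
\ell\|z_k-x^*\|^2\le\ip{\varphi_k(z_k)-\varphi_k(x^*)}{z_k-x^*}
\le\ip{F(x^*)-\varphi_k(x^*)}{z_k-x^*}.
\]
Because $\mu_k=O(\|x_k-x^*\|)$, we have
$\|F(x^*)-\varphi_k(x^*)\|=O(\|x_k-x^*\|^2)$. This gives the rate.
\end{proof}

\begin{remark}\label{re:line}
If $S$ is not a singleton, the iterates themselves need not converge. Let $C=\R$,
$F(x)=x-P_{[-1/4,1/4]}(x)$ and $x_k=(-1)^k(\frac14+\frac18\gamma^{k/2})$. Then
$\mu_k=\frac18\gamma^{k/2}$, and $B_k=\mu_k(|x_{k+1}-x_k|^{-1}-1)>0$ gives
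$z_k=x_{k+1}$. Every step passes both the test in S2 and \eqref{record}. Here
\eqref{hyp} holds and $\mu_k\downarrow0$, but $\{x_k\}$ has the two cluster points
$\pm\frac14$.
\end{remark}

\section{Numerical Example}

We make Theorem~\ref{th:bfgs} explicit for the settings of \cite{YLH}:
$\alpha=0.01$, $\beta=0.7$, $\gamma=\lambda=0.5$, $\eta=0.3$, $h=10^{-5}$ and
$B_0=I$, with any $r>0$. The values below are derived from the proof and refer to
exact arithmetic. They do not come from a computer run. Taking $N=20$ and
$\sigma=10^5$ gives
\[
F(x)=10^5\left(\begin{bmatrix}81&57&-401\\0&20&1\\399&3&1\end{bmatrix}x
+\begin{bmatrix}801\\-2\\-3\end{bmatrix}\right),\qquad
C=[0,9]\times[0,1]\times[0,2].
\]

This $\sigma$ is large enough. In \eqref{series} we have $\|\Pi_1\|<30$ and
$\|n_0\|<1$. The norms of the first three terms of the sum add up to less than
$27$, and $|t_0t_1t_2|^{-1}<0.7$. So $\|Q_k\|<120$, and $\|E_k\|<14400$ by
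\eqref{Ebound}. Since $\mu_k<0.1$ and $\|d_k\|\le2$, the error in \eqref{model} at
the trial points is below $0.3$. Every coordinate listed in Step 3 of that proof
has modulus at least $1$. The conclusions about \eqref{prox}, \eqref{ls} and
\eqref{bfgs} follow at once from $\mu_k<0.1$, and Table~\ref{tab} confirms
\eqref{decisions}.

\begin{table}[htbp]
\centering
\caption{The cycle from $x_0=(1,0,1)$}\label{tab}
\begin{tabular}{ccrrcl}
\toprule
$x_k$ & $z_k$ & $f_\alpha(x_k)$ & $f_\alpha(z_k)$ & $\mu_k$ & step\\
\midrule
$(1,0,1)$ & $(0,1,0)$ & $879\sigma-0.015$ & $18\sigma-0.005$ & $0.01\sqrt3$ & unit\\
$(0,1,0)$ & $(0,0,0)$ & $18\sigma-0.005$ & $8\sigma-0.025$ & $0.01$ & unit\\
$(0,0,0)$ & $(0,0,2)$ & $8\sigma-0.025$ & $9\sigma-0.405$ & $0.01\sqrt5$ & projection\\
\bottomrule
\end{tabular}
\end{table}

The stopping rule $\mu_k<10^{-5}$ of \cite{YLH} is never met. The unique solution
is approximately $(0.0025,\,0.0001,\,1.998)$, at distance greater than $1$ from
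every iterate.

\section{Conclusion}

Adding a merit function test to a hyperplane projection method can destroy its
global convergence, even for BFGS updates on a strongly monotone affine problem.
For strongly monotone Lipschitz equations and arbitrary bounded positive definite
model matrices, the test of IRQN is safe exactly when $\gamma\kappa^2\le1$. Without
a bound on $\kappa$, no fixed test on a finite window of merit values that
satisfies Assumption~\ref{as:T} can safely accept a unit step to a nonsolution,
even with exact Hessians. We have not determined the threshold for unconstrained
problems when the matrices come from \eqref{bfgs}, nor its exact value for exact
Jacobians at a fixed $\kappa$.

\end{document}
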